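\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amssymb,mathtools,amsthm,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\begin{document}

\title{Eigendecomposition of Closed-Loop Liouville Operators over a Common Reproducing Kernel Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when one reproducing kernel Hilbert space (RKHS) can support the eigendecomposition of a control-affine system under several feedback laws, as is required when dynamic mode decomposition (DMD) with control Liouville operators reuses its kernel. Finitely many laws that locally exponentially stabilize a common equilibrium are considered. Although no switching takes place, the answer is governed by the largest growth rate $\Lambda$ attainable by switching among the linearized closed loops. If $\Lambda>0$, then on every RKHS of smooth functions that realizes all Taylor polynomials at the equilibrium, the spectrum of at least one closed-loop operator is the entire complex plane. The converse is proved for real analytic closed loops that each drive a common compact invariant region to the equilibrium, and that pairwise satisfy the Lie algebra rank condition away from it. For these, an RKHS that contains the polynomials, and on which all the closed-loop operators have compact resolvents and complete generalized eigenfunctions, exists if and only if $\Lambda\le 0$. The borderline case is included, and no common Lyapunov function is needed. The constructed RKHS depends on the closed loops and is not explicit. Over it, a modified DMD algorithm converges in the norm-resolvent sense from open-loop data whose control occupation kernels have dense span. The threshold is computed for a family of controllers of the Duffing oscillator.
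\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ynamic} mode decomposition (DMD) describes a nonlinear system through the eigenvalues and eigenfunctions of a linear operator that acts on functions of the state. In continuous time, this operator differentiates a function along the vector field and is called the Liouville operator \cite{RKGJ}. Its spectrum depends on the function space as well as on the system. When the space is a reproducing kernel Hilbert space (RKHS), the choice of the kernel therefore decides whether there is an eigendecomposition to be computed.

Rosenfeld and Kamalapurkar \cite{RK} extend DMD to control-affine systems by factoring the closed-loop operator into a control Liouville operator, which carries the plant, and a multiplication operator, which carries the feedback law. The kernel and the open-loop data are selected once, and any number of feedback laws can be queried afterwards. When the domain and the range are different RKHSs, the closed-loop operator can be compact, and a convergent singular value decomposition results (see also \cite{RKsing}). Eigenfunctions require the two spaces to coincide, and the corresponding algorithm is offered in \cite{RK} as a heuristic.

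This design raises a question that does not appear to have been asked. \emph{For which sets of feedback laws is there a single RKHS on which every closed-loop operator has a discrete spectrum?} Each law is applied on its own, so it may seem that stability of each closed loop should suffice.

It is shown here that the laws constrain one another through the kernel. Suppose that they locally exponentially stabilize a common equilibrium, and let $\Lambda$ be the largest exponential growth rate of the system that switches among the closed-loop Jacobians. If $\Lambda>0$, then on any RKHS of smooth functions that realizes all Taylor polynomials at the equilibrium, one of the closed-loop operators has spectrum $\C$ (Theorem \ref{thm:obstruction}). As a result, for a plant with at least two states and a controllable linearization, no such RKHS serves all stabilizing gains. For analytic closed loops on a common invariant region of attraction, under a pairwise Lie rank condition, the obstruction is the only one: a common RKHS with compact resolvents exists exactly when $\Lambda\le0$ (Theorem \ref{thm:main}). Over the constructed RKHS, the resolvents can be approximated in norm from sufficiently rich open-loop data (Theorem \ref{thm:dmd}).

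The remainder of the paper is arranged as follows. Section \ref{sec:problem} states the problem. Section \ref{sec:approach} describes the approach and the related work. Section \ref{sec:matrices} develops two estimates for products of matrix exponentials. Section \ref{sec:obstruction} proves the obstruction, and Section \ref{sec:construction} constructs the common RKHS. Section \ref{sec:dmd} presents the DMD algorithm, and Section \ref{sec:examples} treats the Duffing oscillator. Section \ref{sec:discussion} discusses the scope of the results, and Section \ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}
Let $X\subset\R^n$ be the closure of a bounded Lipschitz domain that contains the origin. Consider the plant $\dot x=f(x)+g(x)u$ with $u\in\R^m$, feedback laws $\mu_1,\dots,\mu_N$, and the closed loops
\begin{equation}
\dot x=F_i(x)\coloneqq f(x)+g(x)\mu_i(x),\qquad i=1,\dots,N.
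\end{equation}
The functions $f$, $g$, and $\mu_i$ are real analytic on a neighborhood of $X$, and $\phi_i^t$ denotes the flow of $F_i$. The first of the following assumptions is in force throughout. The other two are used only where indicated.

\begin{assumption}\label{as:hurwitz}
For each $i$, $F_i(0)=0$ and the Jacobian $J_i\coloneqq DF_i(0)$ is Hurwitz.
\end{assumption}
\begin{assumption}\label{as:invariant}
For each $i$ and each $x\in X$, $\phi_i^t(x)\in X$ for all $t\ge0$, and $\phi_i^t(x)\to0$ as $t\to\infty$.
\end{assumption}
\begin{assumption}\label{as:rank}
For $i\neq j$, the Lie algebra generated by $F_i$ and $F_j$ has rank $n$ at every point of $X\setminus\{0\}$.
\end{assumption}

Observables are complex-valued, and $C^k(X)$ denotes the space of restrictions to $X$ of $C^k$ functions on $\R^n$.

\begin{definition}
An RKHS $\tilde H\subset C^1(X)$ is \emph{smooth} if $\tilde H\subset C^\infty(X)$. It is \emph{nondegenerate} if, for every $k$, every polynomial of degree at most $k$ is the Taylor polynomial of order $k$ at the origin of some member of $\tilde H^\infty\coloneqq\tilde H\cap C^\infty(X)$.
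\end{definition}
The native spaces of the Gaussian kernel and of the exponential dot product kernel are smooth and nondegenerate. Sobolev spaces of order greater than $1+n/2$ are nondegenerate but not smooth.

\begin{definition}
The \emph{closed-loop operator} of $\mu_i$ over $\tilde H$ is $A_ih\coloneqq\frac{\partial h}{\partial x}F_i$, with domain $\{h\in\tilde H:\frac{\partial h}{\partial x}F_i\in\tilde H\}$.
\end{definition}
In \cite{RK}, the control Liouville operator $A_{f,g}h=\frac{\partial h}{\partial x}\begin{bmatrix}f&g\end{bmatrix}$ maps into an RKHS $H$ of row vector-valued functions, and the multiplication operator $M_{\overline\mu}v=v\begin{bmatrix}1&\mu^\top\end{bmatrix}^\top$ maps back into $\tilde H$. The product $M_{\overline\mu_i}A_{f,g}$ is a restriction of $A_i$, and it equals $A_i$ when $A_{f,g}$ is defined on all of $\tilde H$.

A number $z$ is in the \emph{resolvent set} of an operator $A$ if $z-A$ maps the domain of $A$ bijectively onto $\tilde H$ with a bounded inverse. This set is open, and its complement is the spectrum. If $(z-A)^{-1}$ is compact for some $z$, then $A$ has \emph{compact resolvent}, and its spectrum consists of isolated eigenvalues of finite multiplicity. The objective is to decide whether $\tilde H$ can be selected so that $A_1,\dots,A_N$ all have compact resolvents.

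\section{Resolvents and Switching}\label{sec:approach}
In this section, the mechanism that couples the feedback laws is described and compared with earlier work.

\subsection{The Resolvent Approach}
For a word $w=(i_1,\dots,i_L)$ in the letters $1,\dots,N$ and for $t\in\R_+^L=[0,\infty)^L$, let $|w|=L$, $|t|=t_1+\dots+t_L$, and
\begin{equation*}
\phi_w^t\coloneqq\phi_{i_L}^{t_L}\circ\dots\circ\phi_{i_1}^{t_1},\qquad
\Phi_w(t)\coloneqq e^{t_LJ_{i_L}}\cdots e^{t_1J_{i_1}}=D\phi_w^t(0).
\end{equation*}
The \emph{joint Lyapunov exponent} of the Jacobians is
\begin{equation*}
\Lambda\coloneqq\lim_{T\to\infty}\frac1T\log\sup\left\{\|\Phi_w(t)\|:w\text{ a word},\ |t|=T\right\}.
\end{equation*}
Let $\spr$ denote the spectral radius. The Berger--Wang theorem \cite{BW} states that the joint spectral radius of a bounded set of matrices is the supremum of $\spr(\Pi)^{1/j}$ over all $j$ and all products $\Pi$ of $j$ members of the set. Applied to $\{\Phi_w(t):|t|=1\}$, it gives
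\begin{equation}\label{eq:BW}
\Lambda\le0\iff\spr\Phi_w(t)\le1\text{ for all }w\text{ and }t.
\end{equation}

Formally, $(z-A_i)^{-1}h=\int_0^\infty e^{-zt}h\circ\phi_i^t\dd t$. A product of resolvents is thus an average of $h\circ\phi_w^t$ over all switching times. If the resolvents are bounded on one space, then so is this average. When $\Lambda>0$, however, the average amplifies Taylor terms of degree $k$ by a factor that is exponential in $k$. This is the source of the obstruction.

The same average yields the converse. Near the origin, it damps derivatives of high order whenever $\Lambda\le0$. Away from the origin, Assumption \ref{as:rank} makes it a compact operator, regardless of how the switched trajectories behave there.

\subsection{Related Work}
The closest necessary condition is due to Ishikawa \cite{Ishikawa}. He shows, under a nondegeneracy condition, that a map whose composition operator is bounded on a space of smooth functions has no expanding direction at a periodic point. Applied to $\phi_w^t$, his theorem yields $\Lambda\le0$ when all the Koopman operators $h\mapsto h\circ\phi_i^t$ are bounded. The passage to Taylor coefficients in Proposition \ref{prop:transfer} follows his method, which is also used for computation in \cite{JetDMD}. Theorem \ref{thm:obstruction} assumes no bounded Koopman operator. It needs only one resolvent point per feedback law, located anywhere in $\C$. Individual Liouville operators with spectrum $\C$ on the Hardy space are given in \cite{RussoRosenfeld}.

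In the positive direction, Mezi\'c \cite{Mezic} constructs Hilbert spaces adapted to a single stable system. Zagabe and Mauroy \cite{ZM} place several generators on one space of analytic functions and derive a common Lyapunov function when the Jacobians generate a solvable Lie algebra. Invariance and compactness of Koopman operators are studied in \cite{CMPSW}, kernel regression of Koopman operators of switching systems in \cite{CKMR}, and exact linear and bilinear embeddings of control systems in \cite{SHCZ,KS}. Theorem \ref{thm:main} differs in giving a necessary and sufficient condition for discreteness of several spectra over all nondegenerate kernels. It covers families that have no common Lyapunov function.

Several of the tools have precedents. High tensor powers are used to approximate the joint spectral radius in \cite{BN}, and the quantity $\chi_k$ below is a variant of the $p$-radius \cite{Protasov}. The smoothing effect of random switching times under a bracket condition is known from \cite{BH,BLMZ}. The renorming in Proposition \ref{prop:construction} adapts that of Rota and Strang \cite{RS}. Koopman resolvents are studied in \cite{SMM}, and residual-based spectral algorithms over RKHSs in \cite{BCC}.

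\section{Products of Matrix Exponentials}\label{sec:matrices}
In this section, a growth estimate for $\Lambda>0$ and a decay estimate for $\Lambda\le0$ are established. Fix $a>0$ such that every eigenvalue of every $J_i$ has real part less than $-a$. Then, for some $C\ge1$,
\begin{equation}\label{eq:hurwitz}
\|e^{tJ_i}\|\le Ce^{-at},\qquad t\ge0.
\end{equation}

\subsection{Growth on Homogeneous Polynomials}
Let $\mathcal P_k$ be the space of homogeneous polynomials of degree $k$, and define $B_{i,k}$ on $\mathcal P_k$ by $B_{i,k}p\coloneqq\frac{\partial p}{\partial x}J_ix$. The eigenvalues of the operators $B_{i,k}$, $k\ge0$, form the closed discrete set
\begin{equation*}
\Sigma_i\coloneqq\{\alpha_1\sigma_{i,1}+\dots+\alpha_n\sigma_{i,n}:\alpha\in\{0,1,2,\dots\}^n\},
\end{equation*}
where $\sigma_{i,1},\dots,\sigma_{i,n}$ are the eigenvalues of $J_i$. For $z\in\C^N$, let
\begin{equation*}
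Q_k(z)\coloneqq(z_1-B_{1,k})^{-1}\cdots(z_N-B_{N,k})^{-1}
\end{equation*}
whenever the inverses exist. If $\Re z_i\ge1-ak$ for all $i$, then by \eqref{eq:hurwitz}, in the supremum norm over the real unit sphere,
\begin{equation}\label{eq:Q}
Q_k(z)p=\int_{\R_+^N}e^{-z^\top t}\,p\circ\Phi_{(1,\dots,N)}(t)\dd t,\qquad\|Q_k(z)\|\le C^{Nk}.
\end{equation}

\begin{proposition}\label{prop:growth}
If $\limsup_{k\to\infty}\spr Q_k(z)<\infty$ for every $z$ in a nonempty open subset of $\C^N$, then $\Lambda\le0$.
\end{proposition}
\begin{proof}
The hypothesis is first transported to the point $\mathbf 1=(1,\dots,1)$, where the integrand in \eqref{eq:Q} does not oscillate. Take $z^0$ in the open set and define
\begin{equation*}
v_k(\zeta)\coloneqq\tfrac1k\log\max\left\{1,\spr Q_k\big(z^0+\zeta(\mathbf 1-z^0)\big)\right\}.
\end{equation*}
Fix $\rho_1>1$. For large $k$, \eqref{eq:Q} gives $0\le v_k\le N\log C$ on a neighborhood of $\{|\zeta|\le\rho_1\}$. The function $v_k$ is subharmonic there, because the logarithm of the spectral radius of a holomorphic matrix function is subharmonic \cite{Vesentini}. By hypothesis, $v_k\to0$ pointwise on a disc $\{|\zeta|\le2\rho_0\}$ with $0<\rho_0<1/2$. The sub-mean value inequality and dominated convergence make the convergence uniform on $\{|\zeta|\le\rho_0\}$. The three circles theorem then yields
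\begin{equation*}
\limsup_{k\to\infty}v_k(1)\le\frac{\log(1/\rho_0)}{\log(\rho_1/\rho_0)}N\log C.
\end{equation*}
Since $\rho_1$ is arbitrary, $v_k(1)\to0$.

Suppose that $\Lambda>0$. By \eqref{eq:BW}, some $\Pi=\Phi_w(t^0)$ has spectral radius greater than one. After insertion of zero times, $w$ consists of $\ell$ copies of $(1,\dots,N)$. Write $x=x_++x_-$ according to the real spectral subspaces of $\Pi$ for the eigenvalues of modulus greater than one and at most one, respectively. In suitable norms, $|\Pi x_+|\ge\theta_2|x_+|$ and $|\Pi x_-|\le\theta_1|x_-|$, with $1<\theta_1<\theta_2$. Fix $\theta\in(\theta_1,\theta_2)$. All real matrices in a neighborhood $\mathcal U$ of $\Pi$ preserve the cone $\{|x_-|\le|x_+|\}$ and, within it, multiply $|x_+|$ by at least $\theta$. Hence, there is $x_0\in\R^n$ such that the Euclidean norm of $\Pi_j\cdots\Pi_1x_0$ is at least $\theta^j$ for all $j$ and all $\Pi_1,\dots,\Pi_j\in\mathcal U$.

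The integral $b$ of $e^{-|t|}$ over $\{t:\Phi_w(t)\in\mathcal U\}$ is positive, since this set is nonempty and relatively open in $\R_+^{N\ell}$. For even $k$, the polynomial $p(x)=(x^\top x)^{k/2}$ is nonnegative, so \eqref{eq:Q} gives
\begin{equation*}
[Q_k(\mathbf 1)^{\ell j}p](x_0)\ge b^j\theta^{jk},\qquad j\ge1.
\end{equation*}
Thus $(\spr Q_k(\mathbf 1))^\ell\ge b\theta^k$ for even $k$, which contradicts $v_k(1)\to0$.
\end{proof}

\subsection{Decay of High Moments}
The decay estimate relies on two standard lemmas.

\begin{lemma}\label{lem:burnside}
Suppose that a semigroup of complex matrices contains the identity, has no nontrivial common invariant subspace, and has all spectral radii at most one. Then it is bounded, and its members are contractions in some norm.
\end{lemma}
\begin{proof}
By Burnside's theorem, the semigroup contains a basis $\{\Psi_l\}$ of the full matrix algebra. The coordinates $\tr(\Phi\Psi_l)$ of any member $\Phi$ are bounded in modulus by the size of the matrices. The required norm is $x\mapsto\sup_\Phi|\Phi x|$.
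\end{proof}

\begin{definition}
Let $S\subset\{1,\dots,N\}$. A word in the letters of $S$ is \emph{$q$-full} if it is a concatenation of $q$ words, each of which contains every letter of $S$.
\end{definition}

\begin{lemma}\label{lem:full}
Let $S$ have at least two letters, and let $w$ be a word in these letters.
\begin{enumerate}
\item If $w$ is not $q$-full, then it is a concatenation of at most $2q$ words, each of which omits a letter of $S$.
\item Let analytic vector fields indexed by $S$, on a manifold of dimension at most $q$, have full Lie rank at $x$. Suppose that all switched trajectories from $x$ exist for all positive times. If $w$ is $q$-full, then the endpoint map $t\mapsto\phi_w^t(x)$ is a submersion at almost every $t\in\R_+^{|w|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, repeatedly remove the shortest prefix that contains every letter. Fewer than $q$ prefixes are removed. Each consists of a word that omits a letter followed by a single letter, and the remainder omits a letter.

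For the second claim, Krener's accessibility argument \cite{Krener}, \cite[Ch.~4]{Sontag} provides a word, of length equal to the dimension, whose endpoint map has full rank at some positive times. This word is a subsequence of $w$. Setting the other times to zero shows that the endpoint map of $w$ has full rank somewhere. By analyticity, it has full rank almost everywhere.
\end{proof}

For nonempty $S\subset\{1,\dots,N\}$, define
\begin{equation*}
E_k(w)\coloneqq\int_{\R_+^{|w|}}e^{-|t|}\|\Phi_w(t)\|^k\dd t,\qquad
\chi_k(S)\coloneqq\lim_{L\to\infty}\max_{w\in S^L}E_k(w)^{1/L},
\end{equation*}
where the norm is the Euclidean operator norm. Since $E_k$ is submultiplicative under concatenation, the limit exists and equals the infimum over $L$. Any other operator norm gives the same limit. The next proposition is immediate when $\Lambda<0$. Its content is the case $\Lambda=0$, where some switching signals produce no decay.

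\begin{proposition}\label{prop:decay}
If $\Lambda\le0$, then $\lim_{k\to\infty}\chi_k(S)=0$ for every nonempty $S$.
\end{proposition}
\begin{proof}
The proof is by induction on the size of $S$. For one letter, \eqref{eq:hurwitz} gives $\chi_k(S)\le(1+ak)^{-1}$.

Let $S$ have at least two letters. Select a basis of $\C^n$ in which the matrices $J_i$, $i\in S$, are block upper triangular and each family $\{J_i^b\}_{i\in S}$ of diagonal blocks is irreducible. By \eqref{eq:BW} and Lemma \ref{lem:burnside}, each block has a norm in which $\|\Phi_w^b(t)\|_b\le1$ for all words $w$ in $S$ and all $t$. Let
\begin{equation*}
\nu(\Phi)\coloneqq\max_b\|\Phi^b\|_b,\qquad\hat E_k(w)\coloneqq\int e^{-|t|}\nu(\Phi_w(t))^k\dd t.
\end{equation*}
Then $\hat E_k$ is submultiplicative and nonincreasing in $k$, and $\hat E_k\le C_1^kE_k$ for a constant $C_1$. Equip $\C^n$ with the maximum of the block norms, and let $D_\eta$ multiply block $b$ by $\eta^b$. The operator norms $\|D_\eta^{-1}\Phi_w(t)D_\eta\|$ tend to $\nu(\Phi_w(t))$ as $\eta\to0$, and for fixed $w$ they are bounded uniformly in $t$ and $\eta\le1$. Dominated convergence gives
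\begin{equation}\label{eq:chi}
\chi_k(S)^L\le\max_{w\in S^L}\hat E_k(w)\qquad\text{for all }k\text{ and }L.
\end{equation}

Let $q=2n^2$. It is claimed that $\nu(\Phi_w(t))<1$ for almost every $t$ if $w$ is $q$-full. Fix a block $b$. Let $\mathfrak g$ be the real Lie algebra generated by the matrices $J_i^b$, $i\in S$, and let $\mathcal G$ be the corresponding connected Lie group, whose dimension is at most $q$. The action of $\mathfrak g$ is irreducible over $\C$, and hence completely reducible over $\R$. A completely reducible Lie algebra of matrices is the direct sum of its center and its derived algebra \cite[Ch.~III]{Jacobson}. The center consists of scalars by Schur's lemma, and the derived algebra is traceless. Since $\Re\tr J_i^b<0$, the algebra $\mathfrak g$ contains a scalar $c$ with $\Re c<0$.

By Lemma \ref{lem:full}, applied to the right-invariant fields $\Phi\mapsto J_i^b\Phi$ on $\mathcal G$, the map $t\mapsto\Phi_w^b(t)\in\mathcal G$ is a submersion at almost every $t$ with positive entries. At such a $t$, and for small $s>0$, the matrix $e^{-sc}\Phi_w^b(t)$ equals $\Phi_w^b(t')$ for some positive $t'$. It is therefore a contraction, so $\|\Phi_w^b(t)\|_b\le e^{s\Re c}<1$. This proves the claim. In particular, $\hat E_k(w)\to0$ as $k\to\infty$ for each $q$-full word.

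Now let $\epsilon>0$. By induction, there is $k_0$ with $\chi_{k_0}(S')<\epsilon$ for all nonempty proper subsets $S'$ of $S$. Hence, there is $C_2\ge1$ such that $\hat E_k(v)\le\hat E_{k_0}(v)\le C_2\epsilon^{|v|}$ for all $k\ge k_0$ and all words $v$ that omit a letter. Fix $L$ with $C_2^{2q}\le2^L$. By Lemma \ref{lem:full}, $\hat E_k(w)\le(2\epsilon)^L$ for $k\ge k_0$ and all $w\in S^L$ that are not $q$-full. The finitely many $q$-full words in $S^L$ satisfy the same bound for large $k$. By \eqref{eq:chi}, $\limsup_k\chi_k(S)\le2\epsilon$.
\end{proof}

\section{An Obstruction to a Common RKHS}\label{sec:obstruction}
In this section, only Assumption \ref{as:hurwitz} is used, and the proofs apply to arbitrary $C^\infty$ vector fields $F_i$. For $h\in C^\infty(X)$, let $\tau_kh\in\mathcal P_k$ be the Taylor term of degree $k$ at the origin. If $\tau_jh=0$ for all $j<k$, then the same holds for $\frac{\partial h}{\partial x}F_i$, and
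\begin{equation}\label{eq:leading}
\tau_k\left(\frac{\partial h}{\partial x}F_i\right)=B_{i,k}\tau_kh.
\end{equation}

\begin{proposition}\label{prop:transfer}
Let $\tilde H$ be nondegenerate, and let each $\tau_k$ be bounded on $\tilde H^\infty$ in the norm of $\tilde H$. Suppose that for each $i$, there is a nonempty open set $U_i\subset\C$ such that, for $z_i\in U_i$, the operator $z_i-A_i$ has a bounded right inverse that maps $\tilde H^\infty$ into itself. Then $\Lambda\le0$.
\end{proposition}
\begin{proof}
Let $\tilde H_k=\{h\in\tilde H^\infty:\tau_jh=0\text{ for }j<k\}$. The map $\tau_k:\tilde H_k\to\mathcal P_k$ is bounded and onto, so
\begin{equation*}
\|p\|_*\coloneqq\inf\{\|h\|_{\tilde H}:h\in\tilde H_k,\ \tau_kh=p\}
\end{equation*}
is a norm on $\mathcal P_k$. This norm does not depend on $i$.

Let $z_i\in U_i\setminus\Sigma_i$, let $Y_i$ be the right inverse, and let $h\in\tilde H_k$. Every $z_i-B_{i,j}$ is invertible. Applying \eqref{eq:leading} to $(z_i-A_i)Y_ih=h$ in the degrees $j=0,\dots,k$ shows that $Y_ih\in\tilde H_k$ and $\tau_kY_ih=(z_i-B_{i,k})^{-1}\tau_kh$. Thus $\|(z_i-B_{i,k})^{-1}\|_*\le\|Y_i\|$, and $\spr Q_k(z)\le\prod_i\|Y_i\|$ for all $k$. Proposition \ref{prop:growth} applies on the nonempty open set $\prod_i(U_i\setminus\Sigma_i)$.
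\end{proof}

\begin{theorem}\label{thm:obstruction}
Let Assumption \ref{as:hurwitz} hold with $\Lambda>0$, and let $\tilde H$ be a smooth nondegenerate RKHS. Then there is an index $i$ such that $A_i$, and every restriction of $A_i$, has spectrum $\C$.
\end{theorem}
\begin{proof}
Here $\tilde H^\infty=\tilde H$. Each Taylor coefficient is a pointwise limit of difference quotients, which are bounded functionals, so it is bounded by the uniform boundedness principle. If every $A_i$ had a restriction with a nonempty resolvent set, then Proposition \ref{prop:transfer} would give $\Lambda\le0$.
\end{proof}

Since restrictions are covered, the theorem applies to $M_{\overline\mu_i}A_{f,g}$ for every choice of the vector-valued RKHS $H$. The first corollary rules out a kernel that serves all stabilizing gains.

\begin{corollary}\label{cor:universal}
Let $n\ge2$ and $f(0)=0$, and let the pair $(Df(0),g(0))$ be controllable. Then there is a finite set of locally exponentially stabilizing linear feedback laws such that, on every smooth nondegenerate RKHS, the closed-loop operator of one of them has spectrum $\C$.
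\end{corollary}
\begin{proof}
A controllable pair can be reduced by feedback to a controllable single-input pair \cite[Ch.~5]{Sontag}. In suitable linear coordinates, every Hurwitz companion matrix is therefore the Jacobian of a closed loop with linear feedback. Differences of these matrices span the matrices that vanish outside the last row. A nonzero common invariant subspace of $\C^n$ thus contains the last basis vector, and equals $\C^n$ by controllability.

If every finite set of these matrices had $\Lambda\le0$, then by \eqref{eq:BW} and Lemma \ref{lem:burnside}, all their exponentials $e^{tJ}$, $t\ge0$, would be uniformly bounded. Let $J$ be one of them, and let $D_s=\diag(1,s,\dots,s^{n-1})$ for $s>0$. Then $J_s=sD_sJD_s^{-1}$ is again a Hurwitz companion matrix. The $(1,2)$ entry of $e^{(t/s)J_s}$ is $s^{-1}(e^{tJ})_{12}$, which is unbounded as $s\to0$ for a fixed small $t>0$. Hence some finite set has $\Lambda>0$, and Theorem \ref{thm:obstruction} applies.
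\end{proof}

For a kernel with rotational symmetry, a single feedback law can trigger the obstruction.

\begin{corollary}\label{cor:fock}
Let $\tilde H$ be the native space of $\exp(x^\top y/\rho)$ for any $\rho>0$. If $J_1$ is Hurwitz and $J_1+J_1^\top$ has a positive eigenvalue, then $A_1$ has spectrum $\C$.
\end{corollary}
\begin{proof}
Take $t>0$ with $\|e^{tJ_1}\|>1$. The polar decomposition has the form $e^{tJ_1}=e^{-\Omega}P$, with $\Omega$ real and skew-symmetric and $P$ positive definite. Let $F_2(x)=(\Omega-\epsilon)x$, where $0<\epsilon<\log\|P\|$. Then $e^{J_2}e^{tJ_1}=e^{-\epsilon}P$ has spectral radius greater than one, so the pair $\{F_1,F_2\}$ has $\Lambda>0$. The space $\tilde H$ is the orthogonal sum of the spaces $\mathcal P_k$, on which rotations act unitarily. Hence $B_{2,k}+\epsilon k$ is skew-adjoint, $\|(1-B_{2,k})^{-1}\|\le1$, and $1$ is in the resolvent set of $A_2$. The index in Theorem \ref{thm:obstruction} must therefore be $i=1$.
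\end{proof}

\section{Construction of a Common RKHS}\label{sec:construction}
In this section, Assumptions \ref{as:hurwitz} and \ref{as:invariant} are in force. The resolvents are first estimated on Sobolev spaces. The Sobolev norms of all orders are then modified and combined into one norm.

\subsection{Essential Norms of Products of Resolvents}
The convergence in Assumption \ref{as:invariant} is uniform on the compact set $X$, so $DF_i(\phi_i^t(x))\to J_i$ uniformly. The variational equations then give, by induction on $k$,
\begin{equation}\label{eq:flow}
\sup_{x\in X}\|D^k\phi_i^t(x)\|\le C_ke^{-at},\qquad k\ge0,\ t\ge0.
\end{equation}
Let $\mathcal W^k$ be the $L^2$ Sobolev space of order $k$ on the interior of $X$, with norm $\|h\|_k^2=\sum_{j\le k}\|D^jh\|_{L^2}^2$, where tensors carry the Euclidean norm. The embeddings $\mathcal W^{k+1}\subset\mathcal W^k$ are compact, and $C^\infty(X)=\bigcap_k\mathcal W^k$ is dense in each $\mathcal W^k$ \cite{AF}. Let $\lambda=1+\frac12\max_i\max_X|\dv F_i|$. Liouville's formula and a change of variables give
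\begin{equation}\label{eq:L2}
e^{-\lambda|t|}\|h\circ\phi_w^t\|_0\le e^{-|t|}\|h\|_0.
\end{equation}
By \eqref{eq:flow} and \eqref{eq:L2}, the operators
\begin{equation*}
R_ih\coloneqq\int_0^\infty e^{-\lambda t}h\circ\phi_i^t\dd t,\qquad
R_wh\coloneqq R_{i_1}\cdots R_{i_L}h=\int_{\R_+^L}e^{-\lambda|t|}h\circ\phi_w^t\dd t
\end{equation*}
are bounded on every $\mathcal W^k$. Integration along trajectories shows that $R_i$ is the two-sided inverse of $h\mapsto\lambda h-\frac{\partial h}{\partial x}F_i$ on $C^\infty(X)$.

The essential norm of an operator $R$ on a Hilbert space is its distance from the compact operators. It is submultiplicative, and it equals the supremum of $\limsup_j\|Rh_j\|$ over weakly null sequences in the unit ball. Denote the essential norm on $\mathcal W^k$ by $\|\cdot\|_{e,k}$, and define, for $k\ge1$,
\begin{equation*}
\varrho_k(S)\coloneqq\lim_{L\to\infty}\max_{w\in S^L}\|R_w\|_{e,k}^{1/L}.
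\end{equation*}

\begin{proposition}\label{prop:essential}
For each $i$, $\varrho_k(\{i\})\le(1+ak)^{-1}$. If Assumption \ref{as:rank} holds and $\Lambda\le0$, then $\lim_{k\to\infty}\varrho_k(S)=0$ for every nonempty $S$.
\end{proposition}
\begin{proof}
For square integrable fields $v$ of $k$-linear forms on $X$, define
\begin{equation}\label{eq:T}
[\mathcal T_wv](x)\coloneqq\int_{\R_+^L}e^{-\lambda|t|}\,v(\phi_w^t(x))\circ\big(D\phi_w^t(x)\big)^{\otimes k}\dd t.
\end{equation}
The chain rule, \eqref{eq:flow}, and \eqref{eq:L2} give $\|R_wh\|_k\le\|\mathcal T_wD^kh\|_{L^2}+C_{w,k}\|h\|_{k-1}$. The last term tends to zero along weakly null sequences in $\mathcal W^k$. Hence $\|R_w\|_{e,k}$ is at most the essential norm of $\mathcal T_w$ on $L^2$. If $w=(i,\dots,i)$, then $\phi_w^t=\phi_i^{|t|}$, and Minkowski's inequality gives $\|\mathcal T_w\|\le C_1^k(1+ak)^{-L}$. This proves the first claim.

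Let $S$ have at least two letters, and let $w\in S^L$ be $n$-full. It is claimed that
\begin{equation}\label{eq:ess}
\|R_w\|_{e,k}\le E_k(w).
\end{equation}
Fix $\epsilon>0$. The operator $\mathcal T_w$ is split into four parts by restricting the pairs $(x,t)$ in \eqref{eq:T} to four disjoint sets.

\emph{Long times.} By \eqref{eq:flow}, $D\phi_w^t(x)$ is bounded on $X\times\R_+^L$. By \eqref{eq:L2}, $T$ can be selected so that the part with $t\notin[0,T]^L$ has norm at most $\epsilon$.

\emph{States near the origin.} The part with $t\in[0,T]^L$ and $|x|<\rho_0$ has norm at most
\begin{equation*}
\int_{[0,T]^L}e^{-|t|}\sup_{|x|<\rho_0}\|D\phi_w^t(x)\|^k\dd t.
\end{equation*}
Since $D\phi_w^t(0)=\Phi_w(t)$, this is at most $E_k(w)+\epsilon$ for a small $\rho_0>0$.

\emph{Nearly critical times.} Let $X'=\{x\in X:|x|\ge\rho_0\}$, and let $\Delta(x,t)$ be the sum of the squares of the $n\times n$ minors of $\partial\phi_w^t(x)/\partial t$. By Assumption \ref{as:rank} and Lemma \ref{lem:full}, $\Delta(x,\cdot)>0$ almost everywhere for each $x\in X'$. The measure $\omega_\delta(x)$ of $\{t\in[0,T]^L:\Delta(x,t)\le\delta\}$ is upper semicontinuous in $x$ and decreases to zero with $\delta$. By Dini's theorem, it does so uniformly on $X'$. By the Cauchy--Schwarz inequality in $t$ and \eqref{eq:L2}, the part with $x\in X'$, $t\in[0,T]^L$, and $\Delta\le\delta$ has norm at most $C'\sup_{X'}\omega_\delta^{1/2}$, with $C'$ independent of $\delta$. Fix $\delta>0$ so that this is at most $\epsilon$.

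\emph{Regular times.} The remaining pairs lie in the compact subset of $X'\times[0,T]^L$ where $\Delta\ge\delta$. By the inverse function theorem, they can be partitioned into finitely many Borel sets with the following property. On each, for a suitable choice $t''$ of $L-n$ of the times, the map $(x,t)\mapsto(x,\phi_w^t(x),t'')$ is the restriction of a diffeomorphism whose Jacobian determinant is bounded away from zero. After the substitution $y=\phi_w^t(x)$ and integration in $t''$, this part is an integral operator with a bounded kernel on $X\times X$. It is therefore compact.

The essential norm of $\mathcal T_w$ is thus at most $E_k(w)+3\epsilon$, which proves \eqref{eq:ess}. By Lemma \ref{lem:full}, a word that is not $n$-full splits into at most $2n$ words over proper subsets of $S$. Submultiplicativity and \eqref{eq:ess} yield
\begin{equation*}
\varrho_k(S)\le\max\Big\{\chi_k(S),\ \max_{\emptyset\ne S'\subsetneq S}\varrho_k(S')\Big\}.
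\end{equation*}
The second claim follows from Proposition \ref{prop:decay} by induction on the size of $S$.
\end{proof}

\subsection{Compact Resolvents and Complete Eigenfunctions}
The following consequence of normal form theory supplies the eigenfunctions.

\begin{lemma}\label{lem:root}
For each $i$, there is a dense subspace $\mathcal V_i$ of $C^\infty(X)$ that is a countable sum of finite-dimensional spaces, each invariant under $h\mapsto\frac{\partial h}{\partial x}F_i$.
\end{lemma}
\begin{proof}
Since $J_i$ is Hurwitz, the Poincar\'e--Dulac theorem \cite[Ch.~5]{Arnold} provides holomorphic coordinates $\psi$, mapping a neighborhood $\mathcal O$ of $0\in\C^n$ onto a polydisc, in which $F_i$ has only resonant terms. For each $\sigma\in\Sigma_i$, differentiation along $F_i$ then preserves the finite-dimensional span of the monomials $\psi^\alpha$ with $\sum_l\alpha_l\sigma_{i,l}=\sigma$. Select $T$ with $\phi_i^T(X)\subset\mathcal O$, and let $\mathcal V_i=\vspan\{\psi^\alpha\circ\phi_i^T\}_\alpha$. The invariance persists, because composition with $\phi_i^T$ commutes with differentiation along $F_i$.

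Every $h\in C^\infty(X)$ has the form $\hat h\circ\phi_i^T$ with $\hat h$ smooth. On $\phi_i^T(X)$, the function $\hat h$ can be approximated, together with any finite number of derivatives, by polynomials. Each polynomial is a power series in $\psi$ that converges locally uniformly on $\mathcal O$. Hence $\mathcal V_i$ is dense.
\end{proof}

\begin{proposition}\label{prop:construction}
Let Assumptions \ref{as:hurwitz}--\ref{as:rank} hold with $\Lambda\le0$. Then there is a smooth RKHS with a real-valued kernel that contains the polynomials, and on which each $A_i$ has compact resolvent, spectrum $\Sigma_i$, and generalized eigenfunctions with dense span.
\end{proposition}
\begin{proof}
\emph{Step 1: Adapted norms.} For $k\ge1$, let $\delta_k=\varrho_k(\{1,\dots,N\})+1/k$ and $\epsilon_k=\sqrt N\delta_k$. By Proposition \ref{prop:essential}, $\epsilon_k\to0$. Select $L=L(k)$ such that $\|R_w\|_{e,k}<\delta_k^L$ for all words of length $L$. There is a constant $C''$ such that
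\begin{equation}\label{eq:word}
\|R_wh\|_k^2\le\delta_k^{2L}\|h\|_k^2+C''\|h\|_0^2,\qquad|w|=L.
\end{equation}
Otherwise, for some $w$, there would be unit vectors $h_j\in\mathcal W^k$ with $\|R_wh_j\|_k^2>\delta_k^{2L}+j\|h_j\|_0^2$. These would tend to zero in $L^2$, and hence weakly in $\mathcal W^k$, contrary to the choice of $L$.

Define an equivalent Hilbert norm on $\mathcal W^k$ by
\begin{equation*}
|h|_k^2\coloneqq\sum_{0\le|w|<L}\epsilon_k^{-2|w|}\|R_wh\|_k^2,
\end{equation*}
where the empty word contributes $\|h\|_k^2$. Then $|R_ih|_k^2\le\epsilon_k^2\sum_{1\le|w|\le L}\epsilon_k^{-2|w|}\|R_wh\|_k^2$. By \eqref{eq:word}, the $N^L$ words of length $L$ contribute at most $\|h\|_k^2$, plus a multiple of $\|h\|_0^2$, to the last sum. Hence, for constants $b_k\ge0$,
\begin{equation}\label{eq:LY}
|R_ih|_k^2\le\epsilon_k^2|h|_k^2+b_k\|h\|_0^2,\qquad i=1,\dots,N.
\end{equation}

\emph{Step 2: The space.} Let $\mathcal V$ be the smallest subspace of $C^\infty(X)$ that contains the polynomials and $\mathcal V_1,\dots,\mathcal V_N$, and is invariant under $R_1,\dots,R_N$ and complex conjugation. It has a countable algebraic basis. For each basis element $y$ and each $i$, select $y_j\in\mathcal V_i$ with $y_j\to y$ in $C^\infty(X)$. The sets $\{y\}\cup\{y_j-y:j\ge1\}$ are bounded in every $\mathcal W^k$. Enumerate them as $\mathcal B_1,\mathcal B_2,\dots$, and select weights $c_k>0$ with
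\begin{equation*}
c_kb_k\le2^{-k},\qquad c_k|h|_k^2\le2^{-k}\quad\text{for all }h\in\mathcal B_1\cup\dots\cup\mathcal B_k.
\end{equation*}
The smooth functions for which $\|h\|^2\coloneqq\sum_{k\ge1}c_k|h|_k^2$ is finite form a Hilbert space that embeds continuously in every $\mathcal W^k$. This space contains $\mathcal V$, and $\|y_j-y\|\to0$ for each of the selected sequences, by dominated convergence in $k$. Let $\tilde H$ be the closure of $\mathcal V$ in this norm. Then $\tilde H$ is a smooth RKHS in which every $\mathcal V_i$ is dense. Conjugation is an isometry of $\tilde H$, so the kernel is real-valued.

\emph{Step 3: Compactness.} Summation of \eqref{eq:LY} gives
\begin{equation*}
\|R_ih\|^2\le\sum_{k\ge1}c_k\epsilon_k^2|h|_k^2+\|h\|_0^2.
\end{equation*}
Thus $R_i$ is bounded, and it preserves $\tilde H$ because it preserves $\mathcal V$. It follows that $R_i=(\lambda-A_i)^{-1}$ on $\tilde H$. Let $h_j$ be weakly null in the unit ball of $\tilde H$. Then $h_j$ is weakly null in $\mathcal W^{k+1}$, so $|h_j|_k\to0$ for each $k$. Hence $\limsup_j\|R_ih_j\|\le\sup_{k>K}\epsilon_k$ for every $K$, and $R_i$ is compact. The dense subspace $\mathcal V_i$ is spanned by generalized eigenfunctions of $A_i$.

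\emph{Step 4: The spectrum.} By \eqref{eq:leading}, differentiation along $F_i$ induces a block triangular map on Taylor polynomials of order $k$, with diagonal blocks $B_{i,0},\dots,B_{i,k}$. If $z\in\Sigma_i$, then $z$ minus this map fails to be onto for some $k$. Since $\tilde H$ contains the polynomials, $z-A_i$ is not onto. If $z\notin\Sigma_i$ and $A_ih=zh$, then all Taylor terms of $h$ vanish. By \eqref{eq:flow}, $|h(x)|=|e^{-zt}h(\phi_i^t(x))|=O(e^{(|z|-ak)t})$ for every $k$, so $h=0$. Since the spectrum consists of eigenvalues, it equals $\Sigma_i$.
\end{proof}

\subsection{Characterization of the Compatible Feedback Laws}
Theorem \ref{thm:obstruction} does not extend to kernels of finite smoothness, since $\lambda$ is in the resolvent set of every $A_i$ over $\mathcal W^k$ for large $k$. The next proposition shows that such kernels still cannot make all the spectra discrete when $\Lambda>0$.

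\begin{proposition}\label{prop:rough}
Let Assumptions \ref{as:hurwitz} and \ref{as:invariant} hold. If every $A_i$ has compact resolvent on a nondegenerate RKHS $\tilde H$, then $\Lambda\le0$.
\end{proposition}
\begin{proof}
Members of $\tilde H$ are bounded and $X$ is invariant, so $A_i$ has no eigenvalue with $\Re z>0$. Such $z$ are therefore in the resolvent set. Integration along trajectories gives $(z-A_i)^{-1}h=\int_0^\infty e^{-zt}h\circ\phi_i^t\dd t$, and this operator preserves $\tilde H^\infty$ by \eqref{eq:flow}. By Proposition \ref{prop:transfer}, it remains to show that the map $j_k$, which assigns to $h$ its Taylor polynomial of order $k$, is bounded on $\tilde H^\infty$.

On smooth functions, $j_kR_1=R^{(k)}j_k$ for an invertible matrix $R^{(k)}$. Let $\epsilon_0>0$ be the least modulus of its eigenvalues, and select $K>k+n/2$ with $(1+aK)^{-1}<\epsilon_0$. Then $j_k$ is bounded on $\mathcal W^K$, and the intertwining relation extends to $\mathcal W^K$. The operator $R_1$ is compact on $\tilde H$. On $\mathcal W^K$, its essential spectral radius is at most $(1+aK)^{-1}$ by Proposition \ref{prop:essential}. In both spaces, $(\zeta-R_1)^{-1}$ is thus meromorphic on $\{|\zeta|>(1+aK)^{-1}\}$. For $h\in\tilde H^\infty$ and $x\in X$, the two resulting functions $[(\zeta-R_1)^{-1}h](x)$ have the same Neumann series for large $|\zeta|$, so they coincide.

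Select a radius $\epsilon\in((1+aK)^{-1},\epsilon_0)$ such that the circle $|\zeta|=\epsilon$ avoids both spectra. Let $\Pi$ and $\Pi'$ be the Riesz projections of $R_1$ for $\{|\zeta|>\epsilon\}$ in $\tilde H$ and $\mathcal W^K$, respectively. By the preceding paragraph, they agree on $\tilde H^\infty$. Since $R^{(k)}$ has no eigenvalue in $\{|\zeta|\le\epsilon\}$, the intertwining relation gives $j_k\Pi'=j_k$. Hence $j_kh=j_k\Pi h$ for $h\in\tilde H^\infty$. The projection $\Pi$ is bounded on $\tilde H$, and $j_k$ is bounded on the finite-dimensional space $\Pi\tilde H^\infty$, which completes the proof.
\end{proof}

The main result can now be stated.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:hurwitz}--\ref{as:rank}, the following statements are equivalent.
\begin{enumerate}
\item The joint Lyapunov exponent of $J_1,\dots,J_N$ satisfies $\Lambda\le0$.
\item There is a smooth RKHS with a real-valued kernel that contains the polynomials, and on which every $A_i$ has compact resolvent, spectrum $\Sigma_i$, and generalized eigenfunctions with dense span.
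\item There is a nondegenerate RKHS on which every $A_i$ has compact resolvent.
\item There is a smooth nondegenerate RKHS on which no $A_i$ has spectrum $\C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition \ref{prop:construction} shows that 1) implies 2), which implies both 3) and 4). Proposition \ref{prop:rough} shows that 3) implies 1), and Theorem \ref{thm:obstruction} shows that 4) implies 1).
\end{proof}

\section{A Resolvent Approach to DMD}\label{sec:dmd}
In this section, compact resolvents are approximated from open-loop data. Let $\tilde H$ be a smooth RKHS with a real-valued kernel $\tilde K$, and let $H=(\mathcal W^s)^{1\times(m+1)}$ for an integer $s>n/2$. By the closed graph theorem, $\tilde H$ embeds continuously in $\mathcal W^{s+1}$, so $A_{f,g}:\tilde H\to H$ is bounded. Fix one of the feedback laws, denoted by $\mu$, with closed-loop operator $A=M_{\overline\mu}A_{f,g}$. Here $\lambda$ denotes any real number in the resolvent set of $A$, and $R=(\lambda-A)^{-1}$. On the space of Proposition \ref{prop:construction}, every $\lambda>0$ qualifies.

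\subsection{Finite-rank Representation of the Resolvent}
Let $\gamma_j:[0,T_j]\to X$, $j\ge1$, be trajectories of the plant under bounded measurable inputs $u_j$. The four families of functions used in \cite{RK} are the kernel differences $d_j=\tilde K(\cdot,\gamma_j(T_j))-\tilde K(\cdot,\gamma_j(0))$, the occupation kernels $r_j\in\tilde H$, and the control occupation kernels $\beta_j,\varpi_j\in H$. The last three are defined by
\begin{equation*}
\langle h,r_j\rangle=\int_0^{T_j}h(\gamma_j)\dd t,\quad
\langle v,\beta_j\rangle=\int_0^{T_j}v(\gamma_j)\begin{bmatrix}1\\u_j\end{bmatrix}\dd t,\quad
\langle v,\varpi_j\rangle=\int_0^{T_j}v(\gamma_j)\begin{bmatrix}1\\\mu(\gamma_j)\end{bmatrix}\dd t.
\end{equation*}
The fundamental theorem of calculus gives $\langle A_{f,g}h,\beta_j\rangle=\langle h,d_j\rangle$. Define $Z:\tilde H\to\tilde H\oplus H$ by $Zh=(Rh,-A_{f,g}Rh)$. Then
\begin{equation}\label{eq:data}
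\langle Zh,(\lambda r_j,\varpi_j)\rangle=\langle(\lambda-A)Rh,r_j\rangle=\langle h,r_j\rangle,\qquad
\langle Zh,(d_j,\beta_j)\rangle=0.
\end{equation}
Let $P_M$ be the orthogonal projection onto $\vspan\{(\lambda r_j,\varpi_j),(d_j,\beta_j)\}_{j=1}^M$, and let $\hat R_Mh$ be the first component of $P_MZh$. By \eqref{eq:data}, $\hat R_M$ can be computed without knowledge of $f$ and $g$.

\begin{theorem}\label{thm:dmd}
If $R$ is compact and the span of $\{\beta_j\}_{j=1}^\infty$ is dense in $H$, then $\lim_{M\to\infty}\|\hat R_M-R\|=0$ in the operator norm of $\tilde H$.
\end{theorem}
\begin{proof}
Let $(y,v)$ be orthogonal to all the pairs $(d_j,\beta_j)$ and $(\lambda r_j,\varpi_j)$. The first set of conditions reads $\langle A_{f,g}y+v,\beta_j\rangle=0$, so $v=-A_{f,g}y$. The second then states that the smooth function $\eta=\lambda y-\frac{\partial y}{\partial x}(f+g\mu)$ has zero integral along every $\gamma_j$. Thus $\begin{bmatrix}\eta&0&\cdots&0\end{bmatrix}\in H$ is orthogonal to every $\beta_j$, and $\eta=0$. Since $\lambda$ is not an eigenvalue of $A$, it follows that $y=0$ and $v=0$. The increasing projections $P_M$ therefore converge strongly to the identity. Since $Z$ is compact, $\|P_MZ-Z\|\to0$.
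\end{proof}

The density hypothesis does not involve $\mu$. It holds, for example, if the data include arbitrarily short trajectories from a dense set of initial states, under each of $m+1$ affinely independent constant inputs.

Each nonzero eigenvalue $\zeta$ of $\hat R_M$ yields the estimate $\lambda-1/\zeta$ of an eigenvalue of $A$. Consider any disc whose boundary avoids the spectrum of $A$. By Theorem \ref{thm:dmd} and \cite[Sec.~IV.3]{Kato}, for large $M$, the disc contains as many estimates as true eigenvalues, counted with multiplicity, and the corresponding spectral projections converge in norm. Conversely, norm limits of finite-rank operators are compact. Under Assumptions \ref{as:hurwitz}--\ref{as:rank}, norm approximation of all $N$ resolvents over one nondegenerate RKHS is therefore possible exactly when $\Lambda\le0$.

\subsection{The Resolvent DMD Algorithm}
Let $G_r$, $G_d$, $G_\beta$, and $G_\varpi$ be the Gram matrices of the four families, and let $\tilde I=(\langle r_i,d_j\rangle)_{i,j=1}^M$ and $I=(\langle\varpi_i,\beta_j\rangle)_{i,j=1}^M$. Their entries are values and integrals of the kernels along the recorded trajectories \cite[Sec.~VIII]{RK}. With $r$ and $d$ regarded as column vectors of functions, the normal equations for $P_M$ and \eqref{eq:data} give
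\begin{equation}\label{eq:matrix}
\hat R_Mh=\begin{bmatrix}\lambda r^\top&d^\top\end{bmatrix}W\big(\langle h,r_j\rangle\big)_{j=1}^M,\qquad
W=\begin{bmatrix}\lambda^2G_r+G_\varpi&\lambda\tilde I+I\\(\lambda\tilde I+I)^\top&G_d+G_\beta\end{bmatrix}^{+}\begin{bmatrix}\mathrm I_M\\0\end{bmatrix},
\end{equation}
where $(\cdot)^+$ is the pseudoinverse and $\mathrm I_M$ is the identity matrix. The nonzero eigenvalues of $\hat R_M$ are thus those of $\begin{bmatrix}\lambda G_r&\tilde I\end{bmatrix}W$. The procedure is summarized in Algorithm \ref{alg}.

\begin{algorithm}
\caption{Resolvent DMD with control Liouville operators}\label{alg}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE Data $\{(\gamma_j,u_j)\}_{j=1}^M$, a feedback law $\mu$, the kernels of $\tilde H$ and $H$, and $\lambda$
\ENSURE Approximate eigenvalues and eigenfunctions of $M_{\overline\mu}A_{f,g}$
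\STATE Compute $G_r$, $G_d$, $G_\beta$, and $\tilde I$, which do not depend on $\mu$
\STATE Compute $G_\varpi$, $I$, and $W$ (see \eqref{eq:matrix})
\STATE $\{(\zeta_l,v_l)\}\leftarrow$ eigenpairs of $[\,\lambda G_r\ \ \tilde I\,]W$ with $\zeta_l\ne0$
\RETURN $\{(\lambda-1/\zeta_l,\ [\,\lambda r^\top\ \ d^\top]Wv_l)\}$
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:bergman}
A classical kernel can be used locally if $PJ_i+J_i^\top P$ is negative definite for all $i$ and some positive definite $P$. For small $\rho>0$, the complexified flows map the closure of $\{z\in\C^n:\bar z^\top Pz<\rho\}$ into its interior at all positive times. On the Bergman space of this ellipsoid, the Koopman semigroups are strongly continuous and, by Montel's theorem, compact for $t>0$. Their generators thus have compact resolvents, and Theorem \ref{thm:dmd} applies with $\tilde K(x,y)=(1-x^\top Py/\rho)^{-n-1}$ on $X=\{x:x^\top Px\le\rho/2\}$.
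\end{remark}

\section{Examples}\label{sec:examples}
The results are illustrated by exact calculations for the controlled Duffing oscillator studied in \cite{RK},
\begin{equation*}
\dot x_1=x_2,\qquad\dot x_2=x_1-x_1^3+(2+\sin x_1)u.
\end{equation*}
The closed loops below are damped springs that differ in stiffness. Following the worst-case trajectory method \cite{Boscain,ML}, a \emph{half turn} starts on the $x_1$ axis, uses the stiffer spring until $x_1=0$, and then uses the softer spring until $x_2=0$.

\subsection{Linear Feedback}
The law $\mu_1=-2x_1-2x_2$ used in \cite{RK} gives $J_1=\left[\begin{smallmatrix}0&1\\-3&-4\end{smallmatrix}\right]$. Since $J_1+J_1^\top$ has determinant $-4$, Corollary \ref{cor:fock} applies. Over the exponential dot product kernel, with any parameter, the spectrum of this closed-loop operator is $\C$.

Let $\mu_2=-60x_1-2x_2$, so that $J_2=\left[\begin{smallmatrix}0&1\\-119&-4\end{smallmatrix}\right]$ is also Hurwitz. From $(1,0)$, the system $\dot x=J_2x$ reaches $x_1=0$ at a time $t_*<\pi/\sqrt{115}$, with speed $\sqrt{119}e^{-2t_*}$. The system $\dot x=J_1x$ converts unit speed into a peak displacement of $3^{-3/2}$. A half turn therefore multiplies the amplitude by more than $3^{-3/2}\sqrt{119}e^{-2\pi/\sqrt{115}}>1.16$, and $\Lambda>0$. By Theorem \ref{thm:obstruction}, no smooth nondegenerate RKHS serves both laws.

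\subsection{An Exact Threshold}
The law $\mu=(x_1^3-2x_1-2x_2-\xi(x_1))/(2+\sin x_1)$ yields
\begin{equation*}
\ddot x_1+2\dot x_1+x_1+\xi(x_1)=0.
\end{equation*}
Let $\mu_1$ correspond to $\xi=0$, and let $\mu_2$ correspond to a bounded, odd, analytic $\xi$ with $x_1\xi(x_1)>0$ for $x_1\neq0$. Both Jacobians are Hurwitz, and both loops are globally asymptotically stable by LaSalle's principle. Since $\xi$ is bounded, every sufficiently large sublevel set $X$ of a strict quadratic Lyapunov function of $J_1$ is invariant for both. The fields $F_1$ and $F_2$ are independent off the coordinate axes. The Lie rank of analytic fields is constant along their trajectories, and $F_1$ is transversal to the axes away from the origin. Assumptions \ref{as:hurwitz}--\ref{as:rank} are thus satisfied.

Take $\xi=\kappa x_1/(1+x_1^2)$ with $\kappa>0$. A half turn of the linearized loops multiplies the amplitude by
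\begin{equation*}
\Theta(\kappa)=\sqrt{1+\kappa}\,\exp\left(-1-\frac{\pi-\arctan\sqrt\kappa}{\sqrt\kappa}\right).
\end{equation*}
This function is increasing and equals one at $\kappa_*\approx16.85$. If $\kappa>\kappa_*$, then $\Lambda>0$ by \eqref{eq:BW}. At $\kappa_*$, two half turns form a closed $C^1$ curve around the origin. A comparison of $\dot x_2$ in each quadrant shows that every linear spring with the same damping and with stiffness in $[1,1+\kappa_*]$ points along this curve or into the region that it encloses. Hence $\Lambda\le0$ for $\kappa\le\kappa_*$. By Theorem \ref{thm:main}, the two laws have compact resolvents on a common nondegenerate RKHS if and only if $\kappa\le\kappa_*$, with the endpoint included.

\subsection{A Common RKHS without a Common Lyapunov Function}
Fix $\kappa>\kappa_*$. By linearization, for some small $\alpha>0$, the nonlinear half turn from $(\alpha,0)$ ends with amplitude greater than $\alpha$. Replace $\xi$ by
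\begin{equation*}
\xi_\eta(x_1)=\frac{\kappa x_1^3}{(\eta^2+x_1^2)(1+x_1^2)},
\end{equation*}
which converges uniformly to $\xi$ as $\eta\to0$. The crossings of the axes are transversal, so this half turn still increases the amplitude for small $\eta>0$. Trajectories of a planar field do not cross, so half turns from larger amplitudes also end with amplitude greater than $\alpha$. Switching therefore sustains an oscillation indefinitely, and the two loops have no common strict Lyapunov function on $X$. However, $\xi_\eta'(0)=0$, so $J_2=J_1$ and $\Lambda=-1$. Theorem \ref{thm:main} provides a common RKHS on all of $X$.

\section{Discussion}\label{sec:discussion}
For $N=1$, Assumption \ref{as:rank} is vacuous and $\Lambda<0$. Under Assumptions \ref{as:hurwitz} and \ref{as:invariant}, each feedback law therefore has a suitable kernel of its own, and the obstruction arises only from sharing the kernel. Whether a given list of laws can share one is decided, within the scope of Theorem \ref{thm:main}, by $n\times n$ matrices.

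The obstruction concerns the spectra of operators on a single space. It does not affect the singular value approach of \cite{RK}, which uses two spaces, or the estimation of the closed-loop vector field. It also does not prevent the recovery of $\Sigma_i$ by methods that truncate Taylor expansions \cite{JetDMD}.

The positive results have three limitations. First, the kernel in Proposition \ref{prop:construction} depends on the closed-loop fields, so it establishes existence and does not tell a user with an unknown plant which kernel to select. The kernel in Remark \ref{rem:bergman} is explicit but local. Second, Theorem \ref{thm:dmd} concerns Algorithm \ref{alg} with exact data. It gives no rate, and it makes no claim about the eigendecomposition algorithm of \cite{RK} or about convergence of modal series for trajectories. Third, Assumption \ref{as:rank} is used to prove \eqref{eq:ess}, and the characterization without it is left open.

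\section{Conclusion}\label{sec:conclusion}
In this paper, the reuse of one kernel for the eigendecomposition of several stabilized closed loops is shown to be governed by the switched system formed by their Jacobians. If switching can produce exponential growth, then every smooth nondegenerate RKHS gives one of the closed-loop operators the whole complex plane as its spectrum. If it cannot, then for analytic closed loops that satisfy the invariance and rank assumptions, one RKHS gives all of them compact resolvents and complete generalized eigenfunctions. Over that RKHS, one sufficiently rich open-loop data set yields norm-convergent approximations of all the resolvents.

\end{document}
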